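# Compositional Adaptivity without Compositional Depth: Optimal Rates via Newton Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks escape the curse of dimensionality when the target is a composition of low-dimensional functions. Existing proofs copy the composition into the network, spending a block of layers on each level. We show that this is unnecessary when the components and the activation are smooth. Let the target on $[0,1]^d$ be composed of $t$-variate functions of smoothness $s>1$. Fully connected GELU or SiLU networks of depth $8+4\lceil\log_s(2d)\rceil$ attain the optimal approximation rate $N^{-s/t}$ and, up to a logarithm, the minimax estimation rate $n^{-2s/(2s+t)}$, *however many levels the composition has*. The same holds for implicitly defined targets, including limits of infinitely many compositions. For $q$ levels and fixed $s,t$, depth $O(\sqrt q)$ also suffices, in every dimension. The construction guesses all intermediate values coarsely and corrects them simultaneously, raising the error to the power $s$ every four layers. For $s\ge2$ we prove matching depth lower bounds under an explicit hypothesis on circuits. We also show that any unconditional super-constant lower bound would separate $\mathsf{TC}^0$ from $\mathsf{P/poly}$.

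## 1 Introduction

Nonparametric theory gives two reasons for making a network deep. The first is smoothness: ReLU networks need more layers to exploit more derivatives. The second is composition. If the target is built in $q$ levels from $s$-smooth functions of $t$ variables, one can approximate each component and stack the approximators. The resulting estimation rate $n^{-2s/(2s+t)}$ does not involve the input dimension $d$. This is a standard explanation for the success of deep networks in high dimension (Poggio et al., 2017; Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021).

Liu, Wang, Wu and Zhang (2026) showed that the first reason disappears for smooth activations: depth seven gives optimal Sobolev rates at every smoothness. The second reason looks more robust. Each level needs the output of the level below, and stacking their networks gives depth proportional to $q$. Ignoring the structure keeps the depth constant, but gives the slow rate $n^{-2s/(2s+d)}$. We therefore ask:

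> *Must a network be as deep as the composition that it learns?*

### 1.1 Our Contributions

The answer is no, once the components have smoothness greater than one.

- **Depth independent of the composition.** Depth $O(1+\log(2d)/\log s)$ gives the optimal approximation rate for every composition graph, including graphs with cycles (Theorem 1). For fixed $d$, the width is polynomial in the number of components and in a condition number. The network needs no sparsity constraint and has polynomially bounded weights.

- **A square-root law.** A composition with $q$ levels needs only depth $O(1+\sqrt{q\log t/\log s})$, whatever the dimension (Theorem 3). For the binary tree on $d$ inputs and fixed $s$, this replaces $\log_2 d$ by $O(\sqrt{\log d})$.

- **One depth for all hierarchies.** Penalized empirical risk minimization (ERM) at a single depth attains the minimax rate up to a logarithm. It needs no knowledge of the graph or of the component dimensions, and only a lower bound on the smoothness (Theorem 4).

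- **The order of the optimal depth.** For $s\ge2$ and $2\le t\le d$, the upper bounds combine to give depth of order
$$1+\min\Big\{q,\ \sqrt{\frac{q\log t}{\log s}},\ \frac{\log(d/t)}{\log s}\Big\}.$$
Under an unproved hypothesis on table-lookup circuits, this order is optimal in all four parameters (Theorem 6). Removing the hypothesis would require a breakthrough in circuit complexity (Proposition 7). All the upper bounds are unconditional.

**What the layers do.** The layers of our networks correspond to levels of *precision*. Every block holds an estimate of every node of the hierarchy, and every further block divides the effective dimension by $s$. Smoother components therefore require fewer layers, which is the opposite of what happens for ReLU.

## 2 Related Work

**Approximation results.** Mhaskar and Poggio (2016) and Poggio et al. (2017) approximate a compositional function by a network with the same graph. Recent work treats low intrinsic dimension (Nagler and Langer, 2026) and norm constraints (Huang et al., 2026). To our knowledge, all earlier rate-optimal constructions for general hierarchies process the levels one after another.

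Depth separations (Eldan and Shamir, 2016; Telgarsky, 2016; Safran, 2026) concern growing dimension or exponentially oscillating targets. They are consistent with our width bound, which grows with the dimension and the condition number.

**Generalization results.** Bauer and Kohler (2019) and Schmidt-Hieber (2020) obtain near-minimax rates for sparse networks, and Kohler and Langer (2021) for fully connected ones. These papers also allow Lipschitz components, and the first two allow rougher ones. Our upper bounds require $s>1$. Theorem 6 indicates that this restriction is essential.

**Table 1.** Depth used to obtain optimal rates, up to logarithms.

| Reference | Activation | Target | Depth | Fully connected |
|---|---|---|---|---|
| Mhaskar and Poggio (2016) | smooth | $q$ levels | $\propto q$ | no |
| Bauer and Kohler (2019) | sigmoidal | $q$ levels | $\propto q$ | no |
| Schmidt-Hieber (2020) | ReLU | $q$ levels | $\propto q\log n$ | no |
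| Kohler and Langer (2021) | ReLU | $q$ levels | $\propto q\log n$ | yes |
| Liu et al. (2026) | smooth | one level | $7$ | yes |
| Theorem 1 | smooth | any graph | $O(1+\log(2d)/\log s)$ | yes |
| Theorem 3 | smooth | $q$ levels | $O(1+\sqrt{q\log t/\log s})$ | yes |

**Techniques.** Correcting all steps of a recursion at once is a classical idea in parallel numerical analysis (Bellen and Zennaro, 1989; Lions et al., 2001). It has been used to evaluate recurrent networks (Lim et al., 2024), in parallel time $O(\log^2q)$ for stable recursions of length $q$ (Gonzalez et al., 2025). Updating an approximate inverse by multiplications goes back to Schulz (1933) and Ulm (1967). Newton iterates also appear inside network constructions, for example in Kratsios et al. (2026).

Our observation is that the optimal parameter budget already pays for a coarse table of all intermediate values *and of the inverse Jacobian*. Starting from this table removes $q$ from the depth entirely.

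Our function tables are a variant of the two-scale constructions of Kohler and Langer (2021) and Liu et al. (2026), with local Taylor polynomials as in Yarotsky (2017). Finite-difference monomials are classical (Pinkus, 1999). Proposition 7 is in the spirit of Vardi and Shamir (2020).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm, and $|\mu|$ for the order of a multi-index. For $r>0$ and $m=\lceil r\rceil-1$, we give $W^{r,\infty}(\mathbb R^t)$ the norm
$$\|g\|_r=\max\Big\{\max_{|\mu|\le m}\sup|D^\mu g|,\ \max_{|\mu|=m}\sup_{y\ne y'}\frac{|D^\mu g(y)-D^\mu g(y')|}{\|y-y'\|^{r-m}}\Big\}.$$
Then $\|D^\mu g\|_{r-|\mu|}\le\|g\|_r$ for $|\mu|<r$. Taylor's theorem gives
$$\Big|g(y')-\sum_{|\mu|<r}\frac{D^\mu g(y)}{\mu!}(y'-y)^\mu\Big|\le t^{m}\|g\|_r\|y'-y\|^r.\tag{1}$$

**The target function class.** A *system* with $Q$ nodes is a map $G:\mathbb R^d\times\mathbb R^Q\to\mathbb R^Q$ with coordinates
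$$G_v(x,z)=g_v\big(A_v(x,z)\big),\qquad A_v\in\mathbb R^{t_v\times(d+Q)},\quad g_v\in W^{s_v,\infty}(\mathbb R^{t_v}),$$
together with a continuous solution $z^\star:[0,1]^d\to\mathbb R^Q$ of
$$z^\star(x)=G(x,z^\star(x)).$$
Its output is $f^\star=z^\star_Q$. Put $J(x)=I-\partial_zG(x,z^\star(x))$.

Let $1<s\le\bar s$, $\gamma\ge1/s$ and $\Lambda\ge\max\{2,d\}$. The class $\mathcal F_d(s,\bar s,\gamma,\Lambda)$ consists of the outputs of systems such that

- (i) $s\le s_v\le\bar s$ and $t_v/s_v\le\gamma$ for all $v$;
- (ii) $Q$, $\|A_v\|$ and $\|g_v\|_{s_v}$ are at most $\Lambda$;
- (iii) $J(x)$ is invertible and $\|J(x)^{-1}\|\le\Lambda$ on $[0,1]^d$.

A system is *feedforward with $q$ levels and fan-in $t$* if each node has a level in $\{1,\dots,q\}$, and each $A_v$ selects at most $t$ coordinates among $x$ and the nodes of lower level. For $s\ge1$, let $\mathcal C_d(q,t,s,\Lambda)$ consist of the outputs of such systems that satisfy (ii) with all $s_v=s$. For $s>1$ we have $(\partial_zG)^q=0$, so (iii) holds automatically after enlarging $\Lambda$. Hence $\mathcal C_d(q,t,s,\Lambda)\subset\mathcal F_d(s,s,t/s,\Lambda')$ for some $\Lambda'$.

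**The neural network model.** Let $\mathcal H^{\phi,L}(M,B)$ be the class of fully connected networks $\mathbb R^d\to\mathbb R$ with activation $\phi$, with $L$ affine maps, with $L-1$ hidden layers of width $M$, and with all weights and biases in $[-B,B]$. At fixed depth $L\ge3$ there are $N\asymp M^2$ parameters.

**The activation assumptions.** Throughout we use the assumptions of Liu et al. (2026). The function $\phi$ is $C^\infty$, Lipschitz and not a polynomial. It is also of one of two types:

- *ReLU-like:* $\phi-\mathrm{ReLU}$ is bounded. We then set $\iota=1$.
- *Heaviside-like:* $|\phi(u)-\mathbf 1_{u\ge0}|\le C\min\{1,1/|u|\}$. We then set $\iota=2$.

GELU and SiLU are of the first type. The sigmoid and $(1+\tanh)/2$ are of the second.

**Examples.**

1. *Hierarchical models.* The models of Bauer and Kohler (2019), Schmidt-Hieber (2020) and Kohler and Langer (2021) are covered when all smoothness indices exceed one. Restrict each component to a bounded box containing its inputs, and extend it to $\mathbb R^{t_v}$ with comparable norm (Stein, 1970).
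2. *Residual recursions.* Let $u^0=x$ and $u^{i+1}=u^i+q^{-1}F_i(u^i)$ for $0\le i<q$. Suppose each coordinate of $F_i$ has $\|\cdot\|_s\le1$ and reads $t$ coordinates, including its own. Products of the step Jacobians are bounded by $e^t$, so one can take $\Lambda=O(q)$ for fixed $d,s,t$.
3. *Infinite compositions.* If $\|\partial_zG\|\le1-1/\Lambda$ everywhere, then the iterates of $G(x,\cdot)$ converge to $z^\star(x)$ and (iii) holds. This is a nonparametric deep equilibrium model (Bai et al., 2019). Contraction is not required in general.

## 4 Approximation Theory: Precision as an Alternative to Hierarchy

Our main result is a trade-off between depth and rate in which the graph does not affect the depth.

**Theorem 1 (Depth–rate trade-off).** *Let $f^\star\in\mathcal F_d(s,\bar s,\gamma,\Lambda)$, let $k\ge1$ be an integer, and let $\epsilon\in(0,1)$. There is $g\in\mathcal H^{\phi,L}(M,B)$ with $\sup_{[0,1]^d}|g-f^\star|\le\epsilon$ and*
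$$L=1+\iota(4k+3),\qquad M\le\Lambda^{Cd}\,\epsilon^{-d/(2s^k)}+\Lambda^{C}\epsilon^{-\gamma/2},\qquad B\le(\Lambda/\epsilon)^{C'}.$$
*Here $C$ depends only on $(s,\bar s,\gamma)$, and $C'$ depends in addition on $(\phi,d,k)$.*

Section 7 sketches the proof, and Appendix B gives it in full. For $\gamma=t/s$, the error with $N$ parameters is $O(N^{-s/d_k})$, where
$$d_k=\max\{t,\ d/s^{k-1}\}.$$
At $k=1$ this is the unstructured Sobolev rate. The effective dimension then falls geometrically until it reaches $t$.

**Corollary 2 (Optimal rate).** *If $s^{k-1}\ge2d$, then Theorem 1 holds, after enlarging $C$, with*
$$M\le\Lambda^{Cd}+\Lambda^C\epsilon^{-\gamma/2}.$$
*For ReLU-like activations, depth $8+4\lceil\log_s(2d)\rceil$ therefore suffices.*

*Proof.* We have $d/s^k\le1/(2s)\le\gamma/2$, and $\Lambda^{Cd}\epsilon^{-\gamma/4}\le\Lambda^{2Cd}+\epsilon^{-\gamma/2}$. ∎

**Remark (Optimality of the width).** For $\gamma=t/s$ and $t\le d$, the class contains a ball of $W^{s,\infty}([0,1]^t)$. Its metric entropy has order $\epsilon^{-t/s}$ (Kolmogorov and Tikhomirov, 1959). By the covering bound (10) below, networks of any fixed depth with polynomially bounded weights need $M^2\gtrsim\epsilon^{-t/s}/\log(1/\epsilon)$.

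**Remark (Growing hierarchies).** The graph enters only through $\Lambda$, and the term exponential in $d$ does not depend on $\epsilon$. A residual recursion with $q=\epsilon^{-o(1)}$ steps is thus approximated at fixed depth with $\epsilon^{-t/s-o(1)}$ parameters. The exponent $C$ is large, and we have not optimized it.

For feedforward systems there is a second depth bound, which is free of $d$.

**Theorem 3 (Square-root depth).** *Let $s>1$ and $t\ge2$. There is a depth*
$$L\le1+\iota\min\Big\{3q+8,\ 15+7\sqrt{q\log t/\log s}\Big\}$$
*with the following property. Every $f^\star\in\mathcal C_d(q,t,s,\Lambda)$ is approximated uniformly within any $\epsilon\in(0,1)$ by some $g\in\mathcal H^{\phi,L}(M,B)$ with $M\le C\epsilon^{-t/(2s)}$ and $B\le C\epsilon^{-C}$. The constant $C$ depends on $(\phi,d,q,t,s,\Lambda)$.*

## 5 Learning Theory: One Depth for All Hierarchies

We observe $y_i=f^\star(x_i)+\xi_i$ for $1\le i\le n$. The $x_i$ are i.i.d. from an arbitrary distribution $\rho$ on $[0,1]^d$, and the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the $x_i$. Assume $|f^\star|\le1$, and let $\mathbb T$ denote clipping to $[-1,1]$.

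Fix $s_0>1$, and set $k=1+\lceil\log_{s_0}(2d)\rceil$ and $L=1+\iota(4k+3)$. Let $\hat g$ minimize
$$\frac1n\sum_{i=1}^n\big(y_i-\mathbb Tg(x_i)\big)^2+\lambda\,\frac{M^2\log(2nMB)}{n}\tag{2}$$
over positive integers $M,B$ and $g\in\mathcal H^{\phi,L}(M,B)$.

**Theorem 4 (Adaptive risk bound).** *There is $\lambda_0=\lambda_0(\phi,d,s_0,\sigma)$ such that the following holds for $\lambda\ge\lambda_0$. For all $n\ge2$, all $s\ge s_0$ and all $f^\star\in\mathcal F_d(s,\bar s,\gamma,\Lambda)$ with $|f^\star|\le1$,*
$$\mathbb E\|\mathbb T\hat g-f^\star\|_{L^2(\rho)}^2\le C'\Big[\Lambda^C\Big(\frac{\log n}{n}\Big)^{2/(2+\gamma)}+\Lambda^{Cd}\,\frac{\log n}{n}\Big].$$
*Here $C$ depends only on $(s,\bar s,\gamma)$, and $C'$ does not depend on $n$, $\Lambda$, $\rho$ or $f^\star$. The same bound holds for unpenalized ERM over the single class given by Corollary 2 with $\epsilon=(\log n/n)^{1/(2+\gamma)}$.*

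For $\gamma=\max_vt_v/s_v$, the rate $n^{-2/(2+\gamma)}$ equals the familiar $\max_vn^{-2s_v/(2s_v+t_v)}$. It is minimax for uniform $\rho$ and $\sigma>0$ if the maximum is attained at a node with $t_v\le d$, because a single such component is already this hard to estimate (Stone, 1982). Theorem 4 is proved in Appendix C. It concerns global minimizers and makes no claim about optimization.

## 6 The Remaining Depth Bottleneck

Let $L^\star(d,q,t,s)$ be the least $L$ with the following property. For every $\Lambda$ there is $C$ such that every $f^\star\in\mathcal C_d(q,t,s,\Lambda)$ is approximated uniformly within every $\epsilon\in(0,1)$ by a $\phi$-network of depth at most $L$, width at most $C\epsilon^{-t/(2s)}$ and weights at most $C\epsilon^{-C}$.

Let $s\ge2$ and $2\le t\le d$. Theorem 3, together with Theorem 1 for $k=1+\lceil\log_s(d/t)\rceil$, gives
$$L^\star\le C(1+\ell),\qquad \ell:=\min\Big\{q,\ \sqrt{\frac{q\log t}{\log s}},\ \frac{\log(d/t)}{\log s}\Big\},\tag{3}$$
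with an absolute constant $C$.

The bound (3) is false for ReLU. Liu et al. (2026) show that ReLU networks of depth $L$ and width $M$ have $L^2([0,1])$ error at least $(M+1)^{-2(L-1)}/(12\sqrt5)$ on $x^2/2$. The optimal rate then forces $L\ge1+s/t$.

To examine whether (3) can be improved, we embed discrete computations in smooth compositions. A *$(d,k,K)$-lookup circuit* takes $y^0\in\{0,\dots,K-1\}^d$ and computes
$$y^j_i=T_{j,i}\Big(\sum_{l\in S_{j,i}}y^{j-1}_l\Big),\qquad 1\le j\le k,\quad 1\le i\le d.$$
The sets $S_{j,i}\subset\{1,\dots,d\}$ are nonempty, and the tables $T_{j,i}:\{0,\dots,dK\}\to\{0,\dots,K-1\}$ are arbitrary. The output is $y^k_1$. Like a block cipher, such a circuit alternates linear mixing with substitution.

**Proposition 5 (Embedding).** *Let $s\ge1$, $t\ge2$, $m_k=1+s+\dots+s^k$ and $q=k(1+\lceil\log_td\rceil)$. There is $\Lambda=\Lambda(d,k,t,s)$ such that, for every $K\ge2$ and every $(d,k,K)$-lookup circuit, some $f^\star\in\mathcal C_d(q,t,s,\Lambda)$ satisfies $f^\star(y^0/K)=K^{-m_k}y_1^k$ at all inputs $y^0$.*

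A lookup circuit can be evaluated round by round with depth $O(k)$ and width $O_d(K)$. It can also be tabulated, with constant depth and width $K^{O(d)}$. The following hypothesis says that nothing is substantially better than both. We introduce it here and do not prove it.

**Hypothesis S (Sequentiality).** *There is $c_\star\in(0,1)$ with the following property. For all integers $d\ge k\ge1$ and all $C>0$, there are $K\ge2$ and a $(d,k,K)$-lookup circuit that no $\phi$-network of depth at most $c_\star k$, width at most $CK^{c_\star d}$ and weights at most $CK^C$ computes within $1/3$ at every input.*

**Theorem 6 (Conditional optimality).** *Assume Hypothesis S. Then $L^\star(d,q,t,s)\asymp1+\ell$ for all $q\ge1$, $s\ge2$ and $2\le t\le d$, with constants depending only on $c_\star$. For Lipschitz components, $\sup_qL^\star(d,q,2,1)\ge c_\star(c_\star d-2)$.*

Under the hypothesis, the depth needed for arbitrary hierarchies thus drops from at least linear in $d$ to at most logarithmic as soon as $s$ exceeds one. The next result explains why the lower bound is conditional.

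**Proposition 7 (Barrier).** *If $\mathsf{P/poly}$ equals nonuniform $\mathsf{TC}^0$, then $L^\star(d,q,t,s)$ is bounded by one constant for all $d,q,t$ and all $s\ge2$.*

These three results are proved in Appendix D.

## 7 Proof Sketches

### 7.1 Proof Sketch of Theorem 1

Three hidden layers of width $h^{-t/2}$ can tabulate a $t$-variate function at mesh $h$. With a smooth activation, one hidden layer evaluates any polynomial of bounded degree. We combine these facts as follows.

1. **Guess.** Tabulate every node value $z^\star_v$ as a function of all $d$ inputs, to a coarse accuracy $\delta$. This costs width $\delta^{-d/2}$, which is affordable if $\delta$ is a small power of $\epsilon$.
2. **Expand.** Look up the Taylor coefficients of every $g_v$ at its *guessed* input. These lookups do not wait for one another, and each involves only $t_v$ variables.
3. **Solve.** The Taylor polynomials form a polynomial system that agrees with the true one up to $O(\delta^s)$ near the solution. For a feedforward system, its solution is a polynomial in the guesses and the coefficients. One layer therefore returns all node values with error $O(\delta^s)$.

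Repeating steps 2 and 3 gives errors $\delta^s,\delta^{s^2},\dots,\delta^{s^k}$.

Exact substitution in step 3 has degree exponential in $q$, and it fails on graphs with cycles. We therefore also tabulate $J(x)^{-1}$ in step 1 and refine it in each round. A bounded number of Newton-type steps then solves the polynomial system accurately enough. Their composition has degree independent of the graph.

### 7.2 Proof Sketch of Theorem 3

Only the guess changes. Cut the hierarchy into blocks of $b$ levels. Each node depends on at most $t^b$ values entering its block, so $O(q/b)$ layers give a guess at the cost of dimension $t^b$. About $b\log t/\log s$ rounds reduce this dimension to $t$. Balancing the two terms gives the square root.

## 8 Conclusions

For smooth components and smooth activations, optimal compositional rates do not require the network to reproduce the composition. A depth that depends only on the dimension and the smoothness suffices for every graph, and the square root of the number of levels suffices in every dimension. The matching lower bounds remain conditional. It is also open to determine the optimal depth for $s\le1$, and whether trained networks refine their intermediate values in parallel as ours do.

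# Appendix

## A Technical Preliminaries

An *ideal network of degree $\Delta$* is a layered network in which each hidden neuron applies either ReLU or a power $u\mapsto u^j$ with $1\le j\le\Delta$. Neurons with $j=1$ carry values forward. By the polarization identity
$$y_1\cdots y_j=\frac1{2^jj!}\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\,(e_1y_1+\dots+e_jy_j)^j,\tag{4}$$
a product of $j$ affine functions of one layer costs $2^j$ neurons in the next. When composing networks we merge adjacent affine maps. At width $W$, this turns a weight bound $B\ge1$ into at most $(W+1)B^2$, so polynomial bounds are preserved.

### A.1 From Ideal Networks to Smooth Activations

**Lemma A.1.** *Let $\Phi:[0,1]^d\to\mathbb R$ be an ideal network with $H$ hidden layers, degree $\Delta$, width $W\ge d$ and weights at most $B\ge1$. For $\eta\in(0,1)$, it is uniformly within $\eta$ of a $\phi$-network of depth $1+\iota H$, width at most $C_0\Delta W$ and weights at most $(2WB/\eta)^C$. Here $C_0$ is absolute and $C=C(\phi,H,\Delta)$.*

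*Proof.* We first approximate a single neuron on $[-T,T]$, where $T\ge1$. Since $\phi$ is not a polynomial, there is $u_j$ with $\phi^{(j)}(u_j)\ne0$. For $h>0$,
$$\frac{\sum_{i=0}^j(-1)^{j-i}\binom ji\phi(u_j+ihu)}{h^j\phi^{(j)}(u_j)}=u^j\int_{[0,1]^j}\frac{\phi^{(j)}\big(u_j+hu(a_1+\dots+a_j)\big)}{\phi^{(j)}(u_j)}\,da.$$
If $jhT\le1$, this is within $ChT^{j+1}$ of $u^j$.

For ReLU-like $\phi$, we have $|h\phi(u/h)-\mathrm{ReLU}(u)|\le Ch$. For Heaviside-like $\phi$, we have $|u\phi(u/h)-\mathrm{ReLU}(u)|\le Ch$. In the latter case, one layer computes $\phi(u/h)$ and an approximation of $u$, and a second multiplies them by (4). Power neurons are then followed by an approximate identity, so that they also use two layers.

Thus every ideal neuron is approximated on $[-T,T]$, within any $\tau\in(0,1)$, by $\iota$ hidden layers of width $O(\Delta)$ with weights at most $(2T/\tau)^C$.

Choose $T=(2WB)^C$ so that all pre-activations of $\Phi$ lie in $[-T+1,T-1]$, and replace every neuron. The errors $e_l$ after layer $l$ satisfy $e_0=0$ and
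$$e_{l+1}\le\Delta T^\Delta WB\,e_l+\tau$$
as long as $WBe_l\le1$. Taking $\tau=\eta(2WB)^{-C}$ with $C$ large proves the lemma. ∎

### A.2 Function Tables

**Lemma A.2.** *Let $g\in W^{r,\infty}(\mathbb R^t)$, $T\ge1$ and $h\in(0,1]$. There is an ideal network with three hidden layers that approximates $g$ on $[-T,T]^t$ within $t^{\lceil r\rceil-1}\|g\|_rh^r$. It has degree at most $t+\lceil r\rceil$, width at most $C(r)^t(T/h)^{t/2}$, and weights at most $(1+\|g\|_r)(2T/h)^{C(r,t)}$.*

*Proof.* Put $m=\lfloor4\sqrt{T/h}\rfloor\ge4$. For $u\in[-T,T]^t$, set $y_l=(u_l+T)/h\in[0,m^2-1]$. Let $\psi(y)=\max\{1-|y|,0\}$.

For $\kappa\in\{0,\dots,m^2-1\}^t$, let $\sum_{|\mu|<r}p_{\mu,\kappa}u^\mu$ be the Taylor polynomial of $g$ at the point $(h\kappa_l-T)_{l\le t}$. Its coefficients are at most $\|g\|_r(2T)^{C(r,t)}$. Define
$$\Phi(u)=\sum_\kappa\sum_{|\mu|<r}p_{\mu,\kappa}u^\mu\prod_{l=1}^t\psi(y_l-\kappa_l).$$
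The products form a partition of unity, and only grid points within $h$ of $u$ contribute. Hence (1) gives the error bound.

It remains to compute $\Phi$ with width of order $m^t$. For $0\le i<m$, let $\chi_i$ be the trapezoid that equals one on $[mi-1,mi+m]$ and vanishes outside $I_i=[mi-2,mi+m+1]$. Since $m\ge4$, the intervals $I_i$ with $i$ of a given parity $\pi$ are disjoint. Let $\varrho_\pi$ be a continuous piecewise linear function that equals $y-mi$ on each of them. It can be chosen with $O(m)$ pieces and slopes $O(m)$.

For $0\le j<m$ and $i\equiv\pi\pmod 2$,
$$\psi(y-mi-j)=\chi_i(y)\,\psi(\varrho_\pi(y)-j).$$
Indeed, both sides vanish outside $I_i$. On $I_i$ the two hats coincide, and $\chi_i=1$ wherever they are nonzero. Writing $\kappa=mi+j$ coordinatewise, we obtain
$$\Phi(u)=\sum_{|\mu|<r}\ \sum_{\pi\in\{0,1\}^t}\ \sum_{j}u^\mu\Big[\sum_{i\equiv\pi}p_{\mu,mi+j}\prod_l\chi_{i_l}(y_l)\Big]\prod_l\psi(\varrho_{\pi_l}(y_l)-j_l),$$
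where $i$ and $j$ now range over $\{0,\dots,m-1\}^t$.

The first layer computes all $\chi_i(y_l)$ and $\varrho_\pi(y_l)$ with $O(tm)$ ReLUs. The second computes the $m^t$ products of trapezoids by (4), and the $2tm$ hats with three ReLUs each. Both layers carry $u$. Each bracket is a linear function of the second layer. The third layer computes the remaining products by (4). There are at most $(2\lceil r\rceil m)^t$ of them, each with at most $t+\lceil r\rceil$ factors. The stated bounds follow. ∎

## B Approximation Theory: Proofs and Technical Details

In Sections B.1–B.3, fix a system satisfying (i)–(iii). The letter $c$ denotes constants that depend only on $(s,\bar s,\gamma)$ and may change from line to line. Note that $t_v\le\gamma\bar s$. Since $\Lambda\ge2$, a factor $\Lambda^c$ absorbs any such constant. Put
$$\alpha=\frac{s-1}{s},\qquad\beta=\frac{\alpha}{2s}.$$

### B.1 Regularity

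**Lemma B.1.** *The derivative $DG$ is bounded and $\alpha$-Hölder. On $[0,1]^d$, the map $z^\star$ is bounded by $\Lambda$ and Lipschitz, and $J^{-1}$ is $\alpha$-Hölder. All the constants are at most $\Lambda^c$.*

*Proof.* Each $\nabla g_v$ is bounded and Hölder of order $\min\{1,s_v-1\}\ge\alpha$. With (ii), this gives the claim for $DG$. Also $|z_v^\star|\le\sup|g_v|\le\Lambda$.

By (iii) and continuity, $z^\star$ coincides near each point with the $C^1$ solution given by the implicit function theorem. So $Dz^\star=J^{-1}\partial_xG$ is bounded by $\Lambda^c$, and $z^\star$ is Lipschitz because the cube is convex. It follows that $J$ is $\alpha$-Hölder. Finally, use $J(x)^{-1}-J(x')^{-1}=J(x)^{-1}(J(x')-J(x))J(x')^{-1}$. ∎

### B.2 One Round of Refinement

Call $(z,R)\in\mathbb R^Q\times\mathbb R^{Q\times Q}$ *$\delta$-accurate at $x$* if
$$\|z-z^\star(x)\|\le\delta\qquad\text{and}\qquad\|I-RJ(x)\|\le\delta^\beta.$$

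**Lemma B.2.** *There is $c_0=c_0(s,\bar s,\gamma)\ge1$ such that the following holds with $\Gamma=\Lambda^{c_0}$. For each $\theta\in(0,1]$, there is an ideal network $(x,z,R)\mapsto(x,z',R')$ with four hidden layers, degree at most $c$, width at most $\Lambda^c\theta^{-s\gamma/2}$ and weights at most $(\Lambda/\theta)^c$. Whenever $x\in[0,1]^d$ and $(z,R)$ is $(\theta/\Gamma)$-accurate at $x$, the pair $(z',R')$ is $(\theta^s/\Gamma)$-accurate at $x$.*

*Proof.* Write $\delta=\theta/\Gamma$, $z^\star=z^\star(x)$, $J=J(x)$ and $G(w)=G(x,w)$. The constants in the error estimates below do not depend on $c_0$, which is chosen in Step 3.

*Step 1: the local model.* The point $y_v=A_v(x,z)$ satisfies $\|y_v\|\le2\Lambda^2$. Let $h_v=\delta^{s/s_v}\in[\delta,1]$. Apply Lemma A.2 to each $D^\mu g_v/\mu!$ with $|\mu|<s_v$, taking $T=2\Lambda^2$ and mesh $h_v$. In parallel, three hidden layers produce numbers $a_{v,\mu}$ with
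$$|a_{v,\mu}-D^\mu g_v(y_v)/\mu!|\le\Lambda^ch_v^{s_v-|\mu|}.\tag{5}$$
These layers also carry $(x,z,R)$. Their width is at most $\Lambda^c\delta^{-s\gamma/2}$, since $h_v^{-t_v/2}\le\delta^{-s\gamma/2}$. Define
$$P_v(w)=\sum_{|\mu|<s_v}a_{v,\mu}\big(A_v(0,w-z)\big)^\mu,\qquad\hat J=I-DP(z).$$

If $\|w-z^\star\|\le\delta$, then $\|A_v(0,w-z)\|\le2\Lambda h_v$. Since $h_v^{s_v}=\delta^s$, the estimates (1) and (5) give
$$\|P(w)-G(w)\|\le\Lambda^c\delta^s.\tag{6}$$
Moreover, $h_v^{s_v-1}\le\delta^{s-1}\le\delta^\alpha$. So (5) with $|\mu|=1$ and Lemma B.1 give
$$\|\hat J-J\|\le\Lambda^c\delta^\alpha.\tag{7}$$

*Step 2: the polynomial layer.* Let $p=\lceil2s/\beta\rceil$ and $E=I-R\hat J$. Set
$$w_0=z,\qquad w_{i+1}=w_i-R\big(w_i-P(w_i)\big),\qquad z'=w_p,\qquad R'=\sum_{i=0}^{p-1}E^iR.$$
Both $p$ and the degree of $P$ are at most $c$. So $(z',R')$ is a polynomial map of degree at most $c$ in the at most $\Lambda^c$ variables $(z,R,a)$. Its coefficients are at most $\Lambda^c$, because the $\ell^1$ norm of the coefficients of a polynomial is submultiplicative. Expand this map into its at most $\Lambda^c$ monomials. By (4), *one* hidden layer of width $\Lambda^c$ computes it and carries $x$.

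*Step 3: the contraction factor.* We have $\|R\|\le\|RJ\|\|J^{-1}\|\le2\Lambda$. Let
$$r(w)=G(w)-G(z^\star)-(I-J)(w-z^\star).$$
Lemma B.1 gives $\|r(w)\|\le\Lambda^c\|w-z^\star\|^{1+\alpha}$. Using $G(z^\star)=z^\star$, we find
$$w_{i+1}-z^\star=(I-RJ)(w_i-z^\star)+R\,r(w_i)+R\big(P(w_i)-G(w_i)\big).$$
Put $e_i=\|w_i-z^\star\|$. By (6) and (7), there is $V=\Lambda^c\ge1$, independent of $c_0$, such that
$$e_{i+1}\le(\delta^\beta+V\delta^\alpha)e_i+V\delta^s\quad\text{if }e_i\le\delta,\qquad\text{and}\qquad4\Lambda\|\hat J-J\|\le V\delta^\alpha.\tag{8}$$

Choose $c_0$ so that $2V\Gamma^{-\beta/2}\le1$ and $3V\le\Gamma^{s-1}$. Since $\delta\le1/\Gamma$ and $\beta\le\alpha\le s-1$,
$$\delta^\beta+V\delta^\alpha\le\delta^{\beta/2}\le\tfrac12,\qquad V\delta^s\le\tfrac12\delta,\qquad2V\delta^{\alpha/2}\le1.\tag{9}$$

*Step 4: accuracy of $z'$.* By (8), (9) and induction, $e_i\le\delta$ for all $i$. Iterating (8) and using $p\beta/2\ge s$ gives
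$$e_p\le\delta^{p\beta/2}\delta+2V\delta^s\le3V\theta^s\Gamma^{-s}\le\theta^s/\Gamma.$$

*Step 5: accuracy of $R'$.* By (8) and (9), $\|E\|\le\delta^\beta+V\delta^\alpha\le\delta^{\beta/2}\le1/2$. Hence $\|R'\|\le4\Lambda$. Since $R\hat J=I-E$, the sum defining $R'$ telescopes to give $I-R'\hat J=E^p$. Therefore
$$\|I-R'J\|\le\|E\|^p+4\Lambda\|\hat J-J\|\le\delta^s+V\delta^\alpha\le\delta^{\alpha/2}=(\delta^s)^\beta\le(\theta^s/\Gamma)^\beta.$$

Finally, $\Gamma$ is a fixed power of $\Lambda$, so the size bounds of Steps 1 and 2 take the stated form. ∎

### B.3 Proof of Theorem 1

Let $\theta_j=\epsilon^{s^{j-k}}$ for $0\le j\le k$, and let $\delta_0=\theta_0/\Gamma$. Extend $z^\star$ and $J^{-1}$ to $\mathbb R^d$ by coordinatewise projection onto the cube. By Lemma B.1, their entries have $\|\cdot\|_1\le\Lambda^c$ and $\|\cdot\|_\alpha\le\Lambda^c$, respectively.

Apply Lemma A.2 to these $Q+Q^2$ functions with $t=d$, $T=1$ and $h=\delta_0\Lambda^{-c_1}$. For $r\le1$, the error bound of that lemma has no dimensional factor. If $c_1=c_1(s,\bar s,\gamma)$ is large enough, the outputs $(z,R)$ satisfy
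$$\|z-z^\star\|\le\Lambda^ch\le\delta_0,\qquad\|I-RJ\|\le\|J^{-1}-R\|\|J\|\le\Lambda^ch^\alpha\le\delta_0^\beta.$$
So three hidden layers of degree $d+1$ and width at most $\Lambda^{cd}\theta_0^{-d/2}$ produce a $\delta_0$-accurate pair at every $x$, and carry $x$.

Append the networks of Lemma B.2 for $\theta_0,\dots,\theta_{k-1}$. Since $\theta_j^s=\theta_{j+1}\ge\epsilon$, each has width at most $\Lambda^c\epsilon^{-\gamma/2}$. The final pair is $(\epsilon/\Gamma)$-accurate, so its coordinate $z_Q$ is within $\epsilon/2$ of $f^\star$.

This ideal network has $4k+3$ hidden layers, degree at most $\max\{c,d+1\}\le\Lambda^c$, and weights at most $(\Lambda/\epsilon)^{C'}$. Lemma A.1 with $\eta=\epsilon/2$ completes the proof. ∎

### B.4 Proof of Theorem 3

In this section, implicit constants may depend on all parameters of the class. We first show that any polynomial rate can be upgraded to the optimal one.

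**Lemma B.3.** *Consider a system defining $f^\star\in\mathcal C_d(q,t,s,\Lambda)$, with $s>1$. Suppose that, for every $\delta\in(0,1)$, an ideal network approximates $z^\star$ uniformly within $\delta$, using $H$ hidden layers, bounded degree, width $O(\delta^{-D/2})$ and weights polynomial in $1/\delta$. If $D/s^k\le t/s$, then $\phi$-networks of depth $1+\iota(H+4+4k)$ approximate $f^\star$ uniformly within $\epsilon$, with width $O(\epsilon^{-t/(2s)})$ and weights polynomial in $1/\epsilon$.*

*Proof.* The matrix $U=\partial_zG(x,z^\star(x))$ satisfies $U^q=0$, so $J^{-1}=\sum_{i<q}U^i$. Enlarge $\Lambda$ so that (iii) holds, and take $\gamma=t/s$.

Given the approximation $z$, evaluate each $\nabla g_v$ at $A_v(x,z)$ by Lemma A.2 with mesh $\delta^{1/s}$. This takes three layers of width $O(\delta^{-t/(2s)})$. By Lemma B.1, it yields $\hat U$ with $\|\hat U-U\|=O(\delta^\alpha)$. One layer of bounded width computes the polynomial $R=\sum_{i<q}\hat U^i$. Then $\|I-RJ\|=O(\delta^\alpha)$.

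Let $\delta$ be a sufficiently small constant multiple of $\delta_0=\epsilon^{1/s^k}/\Gamma$. Then $(z,R)$ is $\delta_0$-accurate, and the width so far is $O(\epsilon^{-t/(2s)})$. Finish with $k$ rounds and Lemma A.1, as in Section B.3. ∎

*Proof of Theorem 3.* Fix $b\in\{1,\dots,q\}$, and group the levels into $\lceil q/b\rceil$ consecutive blocks of at most $b$ levels. Substitute within a block. Each of its nodes becomes a bounded Lipschitz function of at most $t^b$ values, taken from $x$ and from earlier blocks.

Approximate these functions block by block, using Lemma A.2 with $r=1$, $T=\Lambda+1$ and mesh $h$. Carry $x$ and all earlier values forward. By induction over the blocks, all errors are $O(h)$. In particular, for small $h$ all inputs stay in $[-T,T]$.

So Lemma B.3 applies with $H=3\lceil q/b\rceil$ and $D=t^b$. Put $\nu=\log t/\log s$. The choice $k=1+\lceil(b-1)\nu\rceil$ gives $D/s^k\le t/s$. The number of ideal hidden layers is then
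$$3\lceil q/b\rceil+4\lceil(b-1)\nu\rceil+8.$$
For $b=1$, this is $3q+8$. For $b=\min\{q,\lceil\sqrt{q/\nu}\,\rceil\}$, both ceilings in the display are at most $1+\sqrt{q\nu}$, which gives $15+7\sqrt{q\nu}$. ∎

## C Learning Theory: Proofs and Technical Details

We prove Theorem 4 by a standard complexity-penalization argument.

**Covering numbers.** A network in $\mathcal H^{\phi,L}(M,B)$ has $O(M^2)$ parameters. Since $\phi$ is Lipschitz, induction over the layers shows that changing each parameter by at most $\tau$, within $[-B,B]$, changes the output by at most $(2MB)^{C_1}\tau$ on the cube. Hence $\mathbb T\mathcal H^{\phi,L}(M,B)$ contains a uniform $1/n$-net $\mathcal N_{M,B}$ with
$$\log|\mathcal N_{M,B}|\le C_2M^2\log(2nMB).\tag{10}$$
The constants $C_1,C_2$ depend only on $(\phi,d,L)$.

**An oracle inequality.** For a function $h$ with $|h|\le1$, put $u=h-f^\star$ and
$$Z_h=(y-h(x))^2-(y-f^\star(x))^2=u(x)^2-2\xi u(x).$$
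Let $\bar Z_h$ be its sample mean, and let $\eta=1/(8+8\sigma^2)$. Since $|u|\le2$ and $e^{-v}\le1-v+v^2/2$ for $v\ge0$,
$$\mathbb E[e^{-\eta Z_h}\mid x]=e^{-\eta(1-2\eta\sigma^2)u^2}\le e^{-3\eta u^2/4}\le1-\eta u^2/2.$$
By independence,
$$\mathbb E\exp\Big(n\eta\big(\tfrac12\|u\|_{L^2(\rho)}^2-\bar Z_h\big)\Big)\le1.$$

Give $h\in\mathcal N_{M,B}$ the weight $(4M^2B^2|\mathcal N_{M,B}|)^{-1}$. These weights sum to at most one over all triples $(M,B,h)$. Let $\mathrm{pen}(M,B)$ denote the penalty in (2). By (10), for $\lambda\ge\lambda_0$ each weight is at least $e^{-n\eta\,\mathrm{pen}(M,B)}$. Summing over the triples and applying Jensen's inequality gives
$$\mathbb E\sup_{M,B,\ h\in\mathcal N_{M,B}}\Big[\tfrac12\|h-f^\star\|_{L^2(\rho)}^2-\bar Z_h-\mathrm{pen}(M,B)\Big]\le0.$$

Replacing a clipped network by its net point changes the bracket by at most $(6+2n^{-1}\sum_i|\xi_i|)/n$. Apply this to $\mathbb T\hat g$, and use that $\hat g$ minimizes (2). For every fixed $g\in\mathcal H^{\phi,L}(M,B)$ we obtain
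$$\tfrac12\mathbb E\|\mathbb T\hat g-f^\star\|_{L^2(\rho)}^2\le\|\mathbb Tg-f^\star\|_{L^2(\rho)}^2+\mathrm{pen}(M,B)+\frac{6+2\sigma}{n}.$$

**The rate.** Since $s\ge s_0$, we have $s^{k-1}\ge2d$. Take $g$ from Corollary 2 with $\epsilon=(\log n/n)^{1/(2+\gamma)}$. Clipping does not increase its error, so the first term is at most $\epsilon^2$. Moreover,
$$M^2\le2\Lambda^{2Cd}+2\Lambda^{2C}\epsilon^{-\gamma},\qquad\log(2nMB)\le C'\Lambda\log n,\qquad\epsilon^{-\gamma}\frac{\log n}{n}=\epsilon^2.$$
This gives the stated bound after enlarging $C$ and $C'$. Restricting the argument to one pair $(M,B)$ gives the claim for unpenalized ERM. ∎

## D Supplementary Details to Section 6

### D.1 Proof of Proposition 5

Put $h_j=K^{-m_j}$, where $m_j=1+s+\dots+s^j$. Then $h_0=1/K$ and $h_j=h_{j-1}^s/K$. Fix $\omega\in C_c^\infty((-\frac12,\frac12))$ with $\omega(0)=1$, and define
$$g_{j,i}(u)=h_{j-1}^s\sum_{a=0}^{dK}\frac{T_{j,i}(a)}{K}\,\omega\Big(\frac u{h_{j-1}}-a\Big).$$
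The bumps have disjoint supports, the ratios $T_{j,i}(a)/K$ lie in $[0,1]$, and $h_{j-1}\le1$. Hence $\|g_{j,i}\|_s\le C(s)$. Also $g_{j,i}(h_{j-1}a)=h_jT_{j,i}(a)$.

Set $z_{0,i}=x_i$ and $z_{j,i}=g_{j,i}\big(\sum_{l\in S_{j,i}}z_{j-1,l}\big)$. By induction, at $x=y^0/K$ we have $z_{j,i}=h_jy_i^j\in[0,1]$.

To obtain fan-in $t$, compute each sum by a tree with at most $\lceil\log_td\rceil$ levels. Its nodes apply a fixed $\chi\in C_c^\infty(\mathbb R)$ to a sum of at most $t$ inputs, where $\chi(u)=u$ on $[0,d]$. This leaves the values at $x=y^0/K$ unchanged. The system has at most $q$ levels. Its number of nodes and its norms are bounded independently of $K$ and of the circuit. Take $f^\star=z_{k,1}$. ∎

### D.2 Proof of Theorem 6

Suppose $g$ approximates the function of Proposition 5 within $\epsilon=K^{-m_k}/4$. Then $y\mapsto K^{m_k}g(y/K)$ computes the circuit within $1/4$. At depth $L^\star$, this network can be chosen with width $O(K^{tm_k/(2s)})$ and weights polynomial in $K$.

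A circuit on $d'\le d$ inputs can be embedded using the first $d'$ coordinates. Hypothesis S therefore implies
$$L^\star(d,q,t,s)>c_\star k\quad\text{if}\quad k\le d'\le d,\quad k(1+\lceil\log_td'\rceil)\le q,\quad\frac{tm_k}{2s}\le c_\star d'.\tag{11}$$

*The case $s\ge2$.* Put $\kappa=3+\log_2(2/c_\star)$ and $k=\lfloor\ell/(2\kappa)-\kappa\rfloor$. If $k<1$, then $\ell$ is bounded in terms of $c_\star$, and the bound $L^\star\ge1$ suffices. Otherwise take $d'=\lceil ts^k/c_\star\rceil\le2ts^k/c_\star$. We check the three conditions in (11).

- Clearly $d'\ge k$. Also $k\le\log_s(d/t)-\kappa$ gives $ts^k\le2^{-\kappa}d\le c_\star d/2$, so $d'\le d$.
- Since $k\le\ell/(2\kappa)$, we have $k(1+\lceil\log_td'\rceil)\le\kappa(k+k^2\log s/\log t)\le q$.
- Since $m_k\le2s^k$, we have $tm_k/(2s)\le ts^k\le c_\star d'$.

Thus $L^\star>c_\star k\gtrsim1+\ell$, which matches (3).

*The case $s=1$, $t=2$.* Here $m_k=k+1$. Apply (11) with $d'=d$, $k=\lfloor c_\star d\rfloor-1$ and $q$ large. If $k<1$, the claim is trivial. ∎

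### D.3 Proof of Proposition 7

Apply the assumed collapse to the circuit value problem. We get absolute constants $H_0$ and $\kappa\ge1$ such that every Boolean circuit of size $N\ge2$ has an equivalent threshold circuit of depth $H_0$, with size and integer weights at most $N^\kappa$. On integers, $\mathbf 1_{u\ge0}=\mathrm{ReLU}(u+1)-\mathrm{ReLU}(u)$. So an ideal network with $H_0$ hidden layers reproduces this circuit on Boolean inputs.

Fix a system in $\mathcal C_d(q,t,s,\Lambda)$ and a mesh $h$ with $1/h\in\mathbb N$. At a grid point $hj$, evaluate the nodes in order, rounding each value to a multiple of $h$. This gives $z^\star(hj)$ within $O(h)$. Each node is a table with $O(h^{-t})$ entries of $O(\log(2/h))$ bits. So a Boolean circuit of size $O(h^{-2t})$ performs the whole evaluation from the binary digits of $j$.

To handle real inputs, let $\psi$ be the hat function of Lemma A.2. For $\pi\in\{0,1,2\}^d$, put
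$$w_\pi(x)=\prod_{l=1}^d\ \sum_{\substack{0\le j\le1/h\\ j\equiv\pi_l\ (\mathrm{mod}\ 3)}}\psi(x_l/h-j).$$
These functions form a partition of unity on the cube. Within one residue class, the hats have disjoint closed supports. Hence one ReLU layer of width $O(1/h)$ computes the factors of $w_\pi$, and also continuous functions of $x_l$ that equal the binary digits of $j$ on the support of the $j$-th hat of that class.

Feed these digits to a copy of the threshold circuit, and decode its output linearly into a vector $z^\pi$. Wherever $w_\pi(x)\ne0$, we have $\|z^\pi-z^\star(x)\|=O(h)$. One more layer computes $\sum_\pi w_\pi z^\pi$ by (4), and this is uniformly within $O(h)$ of $z^\star$.

Lemma B.3 now applies with $H=H_0+2$ and $D=4\kappa t$. For $s\ge2$, the choice $k=1+\lceil\log_2(4\kappa)\rceil$ gives $D/s^k\le t/s$. The resulting depth is independent of $d$, $q$, $t$ and $s$. ∎
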